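\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\title{Iterated set-valued convex compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathscr{T}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\rk}{rk}

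\begin{document}
\maketitle

\begin{abstract}
The composition of convex functions with values in a complete lattice of closed convex sets involves a closure, and it is not associative. We ask which bracketings of an $n$-fold composition are really needed, and we give an exact answer in finite dimensions. A bracketing has a combinatorial width at each intermediate space. It can always be replaced by a smaller bracketing in the Tamari order, without changing the conjugate of the composition, if and only if one of its widths exceeds the dimension of the corresponding space. No qualification or semicontinuity condition is assumed. It follows that the bracketings of $n$ convex functions on $\R^d$ have at most $(4\cos^2\frac{\pi}{2d+2})^{n-1}$ different conjugates. The powers of a single scalarly lower semicontinuous function show that the maximal growth rate is indeed $4-\Theta(d^{-2})$. The proof rests on a factorization rank that drops whenever associativity fails.\\[6pt]
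\textbf{Keywords and phrases:} set-valued function, convex function, composition, conjugation, associativity, Tamari order\\[6pt]
\textbf{Mathematics Subject Classification (2020):} 05A15, 26E25, 49J53, 52A20, 90C25.
\end{abstract}

\section{Introduction}\label{sec:intro}

Closures are difficult to avoid in convex analysis. Conjugation sees a convex set only through its closure, while linear images of closed convex sets need not be closed. In the complete lattice approach to set-valued functions (see \citet{hamel,survey}), the closure is therefore built into the infimum. Accordingly, \citet{ararat} defines the composition of two set-valued functions by
\begin{equation}\label{eq:comp}
F\circ G(x)\coloneqq\cl\co\bigcup_{y\in G(x)}F(y).
\end{equation}
Under additional assumptions, Theorem~3.8 of that paper expresses the conjugates of the scalarizations of $F\circ G$ in the form
\[
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\inf_{y^\ast}\big(\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast)\big).
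\]
The right-hand side is a min-plus product, which is an associative operation. The operation \eqref{eq:comp} is not associative, even for convex scalarly lower semicontinuous functions on the real line. Hence, $F_n\circ\dots\circ F_1$ has $4^{n-o(n)}$ possible meanings. This raises two questions. Which of these bracketings can produce something new? How many different conjugates can they have?

Earlier work mostly avoids the issue. Without the closure, products of convex processes and of convex bifunctions are associative, and their adjoints are calculated under relative interior conditions; see \citet[Sections~38,~39]{rock} and the categorical treatment in \citet{stein}. Long compositions occur in the construction of dynamic set-valued risk measures, where \citet{feinstein} use an upper continuity property that is inherited by compositions. The closest observation that we know of is due to \citet{bonomi}, who show by an example that taking the closure of the graph after a series composition destroys associativity. In algebra, counting inequivalent bracketings is an established way of measuring nonassociativity; see \citet{csakany} and \citet{hein}. We are not aware of any result that relates the bracketings of convex compositions to dimension.

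In this paper, we answer the first question completely in finite dimensions. Moving a bracket to the right can only enlarge the values of a composition, so the bracketings are partially ordered by the Tamari order. We assign to each bracketing a \emph{width} at each intermediate space. Our main result (Theorem~\ref{thm:main}) states that every bracketing can be lowered to one whose widths do not exceed the dimensions, while preserving either its conjugate or its value at a given point. Conversely, none of the latter bracketings can be lowered in general. The proof attaches a rank to a convex set-valued function and shows that each failure of associativity lowers this rank. Bounding the number of irregular steps by a dimension is the idea behind the facial reduction of \citet{borwein}. Here, the space whose dimension drops is hidden inside a nest of closures, and the rank serves to keep track of it.

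For the second question, let $K(n,m)$ be the number of plane trees with $n$ vertices and height at most $m$. We prove that the largest possible number $N_d(n)$ of different conjugates in dimension $d\geq5$ satisfies
\[
K\big(n,\lfloor (d-3)/2\rfloor\big)\leq N_d(n)\leq K(n,2d).
\]
Thus, in every fixed dimension, an exponentially small fraction of the bracketings accounts for all conjugates, and the transition to almost all bracketings being distinguishable takes place at dimensions of order $\sqrt n$. The lower bound comes from the powers of one function (Theorem~\ref{thm:lower}). This function records truncated depths in the bracketing, as certain linear operations of \citet{hein} do, but it has to extract this information from closures alone.

Section~\ref{sec:prelim} collects the background material. The results are stated in Section~\ref{sec:iter}, and the two theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:conc} indicates what remains open.

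\section{Preliminaries}\label{sec:prelim}

Except in Corollary~\ref{cor:infinite}, all linear spaces are real and finite-dimensional.

\subsection{Convex sets}

We write $\cl C$, $\inter C$, $\ri C$ for the closure, interior, and relative interior of a convex set $C$, and $\dim C$ for the dimension of its affine hull. The set $C$ is \emph{relatively open} if $C=\ri C$.

\begin{lemma}\label{lem:rock}
\citep[Theorems~6.2, 6.3, 6.5, 6.6, 8.2]{rock} Let $C,C'$ be nonempty convex subsets of a linear space and let $L$ be a linear map on this space.
\begin{enumerate}[(i)]
\item The set $\ri C$ is nonempty, convex, and relatively open. Moreover, $\cl\ri C=\cl C$ and $\ri\cl C=\ri C$.
\item If $\ri C\cap\ri C'\neq\emptyset$, then $\cl(C\cap C')=\cl C\cap\cl C'$ and $\ri(C\cap C')=\ri C\cap\ri C'$.
\item $L(\ri C)=\ri L(C)$ and $L(\cl C)\subseteq\cl L(C)$.
\item If $C$ is closed, $c^k\in C$, $\lambda_k\downarrow0$, and $\lambda_kc^k\to e$, then $C+\R_+e=C$.
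\end{enumerate}
\end{lemma}

\subsection{Set-valued functions}

A function $R\colon\X\to2^\Z$ is \emph{convex} if its graph $\gr R\coloneqq\{(x,z)\mid z\in R(x)\}$ is convex. We put $\dom R\coloneqq\{x\mid R(x)\neq\emptyset\}$ and $R(O)\coloneqq\bigcup_{x\in O}R(x)$. An inclusion $R'\subseteq R$ is understood pointwise, and $\overline R$ denotes the function with graph $\cl\gr R$. We call a set \emph{admissible} for $R$ if it is a nonempty relatively open convex subset of $\dom R$. The main examples are the singletons in $\dom R$ and, if $R$ is convex and $\dom R\neq\emptyset$, the set $\ri\dom R$.

If $R$ is convex and $x\in\ri\dom R$, then $\ri\gr R$ meets $\{x\}\times\Z$ by Lemma~\ref{lem:rock}(iii). Hence, Lemma~\ref{lem:rock}(ii) gives
\begin{equation}\label{eq:slice}
\overline R(x)=\cl R(x)=\cl\{z\mid(x,z)\in\ri\gr R\},\qquad x\in\ri\dom R.
\end{equation}

Let $\Z$ be preordered by a closed convex cone $\Z_+$ with positive dual cone $\Z_+^+$, and let $\G_+(\Z)\coloneqq\{A\subseteq\Z\mid A=\cl\co(A+\Z_+)\}$. The choice $\Z_+=\{0\}$ is allowed. Unless stated otherwise, $\R^d$ is ordered by $\R^d_+$. A function $R\colon\X\to\G_+(\Z)$ is \emph{proper} if $\dom R\neq\emptyset$ and $R$ never takes the value $\Z$. Its \emph{scalarizations} are the functions
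\[
\varphi_{R,z^\ast}(x)\coloneqq\inf_{z\in R(x)}\langle z^\ast,z\rangle,\qquad z^\ast\in\Z_+^+\setminus\{0\},
\]
and $R$ is \emph{scalarly lower semicontinuous} if all of them are lower semicontinuous. The \emph{conjugate} of $R$, in the sense of \citet{hamel}, is given by $-R^\ast(x^\ast,z^\ast)=\{z\mid\langle z^\ast,z\rangle\geq-\varphi^\ast_{R,z^\ast}(x^\ast)\}$, where
\begin{equation}\label{eq:conj}
\varphi^\ast_{R,z^\ast}(x^\ast)=\sup_{(x,z)\in\gr R}\big(\langle x^\ast,x\rangle-\langle z^\ast,z\rangle\big),\qquad x^\ast\in\X^\ast,\ z^\ast\in\Z_+^+\setminus\{0\}.
\end{equation}
In particular, the conjugate depends only on $\cl\gr R$.

\subsection{Bracketings}\label{sec:brack}

Let $\T_n$ be the set of all complete bracketings of the formal expression $F_n\circ\dots\circ F_1$. Its cardinality is the Catalan number $\frac1n\binom{2n-2}{n-1}$. A subexpression is either a single factor or a \emph{composite} $A\circ B$, with \emph{outer operand} $A$, \emph{inner operand} $B$, and a \emph{main sign} between them. Each subexpression of $T\in\T_n$ is reached from $T$ by a unique path of outer and inner steps. In the \emph{Tamari order}, $S\leq T$ means that $T$ is obtained from $S$ by finitely many replacements of a subexpression $(A\circ B)\circ C$ by $A\circ(B\circ C)$.

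For $1\leq j\leq n-1$, we refer to the sign between $F_{j+1}$ and $F_j$ as \emph{sign $j$}. We define $p_T(j)\in\{0,\dots,j-1\}$ by requiring that the inner operand of sign $j$ consist of the factors $F_j,\dots,F_{p_T(j)+1}$. This is a version of the bracketing function of \citet{huang}. The replacement above strictly decreases $p$ at the sign between $A$ and $B$ and does not change it elsewhere. Therefore,
\begin{equation}\label{eq:p}
S<T\quad\Longrightarrow\quad p_S(j)>p_T(j)\text{ for some }j.
\end{equation}

Let $\ell_j(T)$ be the number of outer steps on the path from $T$ to $F_j$. These numbers determine $T$ recursively: if $T=A\circ B$, then the rightmost factor of $A$ has the largest index $j$ with $\ell_j(T)=1$. For $m\geq0$, let
\[
K(n,m)\coloneqq\big|\{T\in\T_n\mid \ell_j(T)\leq m\text{ for all }j\}\big|,\qquad\Lambda_m\coloneqq\sum_{n\geq1}K(n,m)\zeta^n.
\]
Splitting $T$ at its main sign gives
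\begin{equation}\label{eq:gf}
\Lambda_0=\zeta,\qquad\Lambda_m=\zeta+\Lambda_{m-1}\Lambda_m\quad(m\geq1).
\end{equation}
This is also the recursion for plane trees with $n$ vertices and height at most $m$; see \citet[Section~2.3]{hein}. Note that $K(n,m)=|\T_n|$ if and only if $m\geq n-1$.

\begin{theorem}\label{thm:height}
(\citet{debruijn}, \citet[Section~V.4]{flajolet}) For $n,m\geq1$,
\[
K(n,m)=\frac{2}{m+2}\sum_{k=1}^{m+1}\sin^2\Big(\frac{k\pi}{m+2}\Big)\Big(4\cos^2\frac{k\pi}{m+2}\Big)^{n-1}.
\]
As $n\to\infty$, the ratio $K(n,m_n)/|\T_n|$ tends to $0$ if $m_n/\sqrt n\to0$ and to $1$ if $m_n/\sqrt n\to\infty$.
\end{theorem}

\section{Iterated compositions}\label{sec:iter}

For convex functions $G\colon\X\to2^\Y$ and $F\colon\Y\to2^\Z$, we write $FG(x)\coloneqq F(G(x))$ for the ordinary product of relations. This product is associative and preserves convexity. Hence, \eqref{eq:comp} reduces to
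\[
F\circ G(x)=\cl FG(x),
\]
and $F\circ G$ is convex. It maps into $\G_+(\Z)$ if $F$ does.

Let $\X_0,\dots,\X_n$ be preordered linear spaces of dimensions $d_0,\dots,d_n\geq1$, and let $F_j\colon\X_{j-1}\to\G_+(\X_j)$, $1\leq j\leq n$, be convex. We denote by $F_U$ the function represented by a bracketing or a subexpression $U$.

\begin{proposition}\label{prop:semi}
For composable convex set-valued functions $F,G,H$, we have
\begin{equation}\label{eq:semi}
(F\circ G)\circ H=(FG)\circ H=F\circ(GH)\subseteq F\circ(G\circ H).
\end{equation}
Consequently, $S\leq T$ implies $F_S\subseteq F_T$.
\end{proposition}

\begin{proof}
The closure of a union does not change if its members are replaced by their closures. Hence, each of the first three functions takes the value $\cl FGH(x)$ at $x$. The remaining assertions hold because $\circ$ preserves inclusions in both arguments.
\end{proof}

\begin{example}
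On the real line, let $H\equiv\R$ and $G(u)=[e^u,\infty)$. Let $F(s)=\R_+$ for $s\leq0$ and $F(s)=\emptyset$ for $s>0$. These functions are convex and scalarly lower semicontinuous. We have $(F\circ G)\circ H\equiv\emptyset$, whereas $F\circ(G\circ H)\equiv\R_+$.
\end{example}

For $T\in\T_n$ and $1\leq j\leq n-1$, we call $j$ \emph{active} if the inner operand of sign $j$ is composite, that is, if $p_T(j)<j-1$. We define the \emph{width} of $T$ at $j$ by
\[
w_j(T)\coloneqq|J_j|+\begin{cases}1&\text{if $j$ is active,}\\0&\text{otherwise,}\end{cases}
\qquad\text{where}\quad J_j\coloneqq\{p_T(i)\mid p_T(i)<j<i\leq n-1\}.
\]
Thus, we count the different starting points of the inner operands that pass through $\X_j$, and we add one if a closure is taken in $\X_j$ itself. For instance, $F_4\circ(F_3\circ(F_2\circ F_1))$ has widths $1,2,1$.

The width can also be read from paths. A \emph{turn} is an inner step followed immediately by an outer step, so that it leads from a subexpression $A\circ(B\circ C)$ to $B$. Let $\tau(U)$ be the number of turns on the path from $T$ to $U$.

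\begin{lemma}\label{lem:turn}
If sign $j$ has outer operand $U$, then $|J_j|=\tau(F_{j+1})=\tau(U)$.
\end{lemma}

\begin{proof}
The second equality holds since $F_{j+1}$ is reached from $U$ by inner steps only. Consider a turn on the path to $F_{j+1}$, starting at $A\circ(B\circ C)$. Let $i$ be the main sign of this subexpression. Since $F_{j+1}$ belongs to $B$, we have $p_T(i)<j<i$. Every sign $i'$ with $j<i'<i$ lies inside $B$, so that $p_T(i')>p_T(i)$. Hence, the element $b=p_T(i)$ of $J_j$ determines the turn: $i$ is the smallest index greater than $j$ at which $p_T$ equals $b$.

Conversely, let $b\in J_j$ and take the smallest $i>j$ with $p_T(i)=b$. The inner operand of sign $i$ contains $F_{j+1}$ and $F_j$, so it is a composite $B\circ C$. Its main sign $m$ satisfies $m<i$ and $p_T(m)=b$. Thus, $m\leq j$, which means that $F_{j+1}$ belongs to $B$. Hence, $b$ comes from a turn.
\end{proof}

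\begin{proposition}\label{prop:count}
For $d\geq1$, exactly $K(n,2d)$ bracketings $T\in\T_n$ satisfy $w_j(T)\leq d$ for all $j$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:turn}, the condition says that every subexpression $A\circ B$ satisfies $\tau(A)\leq d$, with strict inequality if $B$ is composite. Consider a position $U$ with $\tau(U)=d-k$, and the generating function of those expressions which, when placed at $U$, satisfy the condition at all of their signs. Denote it by $\beta_k$ if $U$ is an inner operand and by $\alpha_k$ otherwise. Splitting at the main sign, we get
\[
\alpha_0=\zeta+\alpha_0\zeta,\qquad\beta_1=\zeta+\alpha_0\zeta,\qquad\alpha_k=\zeta+\alpha_k\beta_k\ \ (k\geq1),\qquad\beta_k=\zeta+\alpha_{k-1}\beta_k\ \ (k\geq2).
\]
By \eqref{eq:gf}, we have $\beta_1=\alpha_0=\Lambda_1$, and induction gives $\beta_k=\Lambda_{2k-1}$ and $\alpha_k=\Lambda_{2k}$ for $k\geq1$. The bracketings in question are counted by $\alpha_d$.
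\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $T\in\T_n$.
\begin{enumerate}[(i)]
\item Let $F_j\colon\X_{j-1}\to\G_+(\X_j)$, $1\leq j\leq n$, be convex, and let $O$ be admissible for $F_T$. Then, there exists $S\leq T$ such that $F_S=F_T$ on $O$ and
\begin{equation}\label{eq:narrow}
w_j(S)\leq d_j\qquad\text{for every }j\in\{1,\dots,n-1\}.
\end{equation}
\item Conversely, suppose that $T$ itself satisfies \eqref{eq:narrow}. Then, there exist convex scalarly lower semicontinuous functions $F_j\colon\R^{d_{j-1}}\to\G_+(\R^{d_j})$ such that $F_T\equiv\R_+^{d_n}$ and $F_S\equiv\emptyset$ for every $S<T$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof1}. It has the following consequences for values and conjugates.

\begin{corollary}\label{cor:law}
For all convex $F_1,\dots,F_n$, the conjugate of $F_T$ is the conjugate of some $F_S$ such that $S\leq T$ and \eqref{eq:narrow} holds. Moreover, for $\X_j=\R^{d_j}$, the following are equivalent:
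\begin{enumerate}[(a)]
\item $w_j(T)>d_j$ for some $j$.
\item For all convex $F_1,\dots,F_n$ and every $x\in\X_0$, we have $F_T(x)=\bigcup_{S<T}F_S(x)$.
\item For all convex $F_1,\dots,F_n$, there exists $S<T$ such that $F_S$ and $F_T$ have the same conjugate.
\end{enumerate}
\end{corollary}

\begin{proof}
The least element $(\cdots(F_n\circ F_{n-1})\circ\cdots)\circ F_1$ of $\T_n$ has all widths equal to zero, and it can serve as $S$ if $\dom F_T=\emptyset$. Otherwise, apply Theorem~\ref{thm:main}(i) with $O=\ri\dom F_T$. By Lemma~\ref{lem:rock}(iii), we get $\ri\gr F_T\subseteq\gr F_S\subseteq\gr F_T$, so the conjugates agree. This proves the first assertion and shows that (a) implies (c). Taking $O=\{x\}$ for $x\in\dom F_T$ shows that (a) implies (b). If (a) fails, then Theorem~\ref{thm:main}(ii) refutes both (b) and (c).
\end{proof}

The functions in Theorem~\ref{thm:main}(ii) depend on $T$. The next theorem, proved in Section~\ref{sec:proof2}, shows that one function can separate a large family of bracketings at once, and that improper compositions are not needed for this.

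\begin{theorem}\label{thm:lower}
Let $h\geq1$ and $d\geq2h+3$. There exists a convex scalarly lower semicontinuous function $F\colon\R^d\to\G_+(\R^d)$ with closed graph such that the following holds for every $n$ when $F_1=\dots=F_n=F$. All functions $F_T$, $T\in\T_n$, are proper, and those with $\max_j\ell_j(T)\leq h$ have pairwise different conjugates.
\end{theorem}

Let $N_d(n)$ be the largest number of different conjugates among the functions $F_T$, $T\in\T_n$, over all convex $F_1,\dots,F_n\colon\R^d\to\G_+(\R^d)$.

\begin{corollary}\label{cor:growth}
We have $N_d(n)\leq K(n,2d)\leq(4\cos^2\frac{\pi}{2d+2})^{n-1}$ for $d\geq1$, and $N_d(n)\geq K(n,\lfloor\frac{d-3}2\rfloor)$ for $d\geq5$. In particular:
\begin{enumerate}[(i)]
\item For $d\geq5$,
\[
4\cos^2\frac{\pi}{\lceil d/2\rceil}\leq\liminf_{n\to\infty}N_d(n)^{1/n}\leq\limsup_{n\to\infty}N_d(n)^{1/n}\leq4\cos^2\frac{\pi}{2d+2}.
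\]
\item Let $d=d(n)$. Then, $N_d(n)/|\T_n|$ tends to $0$ if $d/\sqrt n\to0$ and to $1$ if $d/\sqrt n\to\infty$.
\item The equality $N_d(n)=|\T_n|$ fails if $d<(n-1)/2$ and holds if $d\geq2n+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:law} and Proposition~\ref{prop:count} give $N_d(n)\leq K(n,2d)$, and Theorem~\ref{thm:lower} gives the lower bound. These bounds imply (iii). The other assertions follow from Theorem~\ref{thm:height}, since the weights $\frac2{m+2}\sin^2\frac{k\pi}{m+2}$ are positive and sum to one.
\end{proof}

On general locally convex spaces, where \eqref{eq:comp} and \eqref{eq:conj} keep their meaning, no reduction is possible.

\begin{corollary}\label{cor:infinite}
Equip $\R^{\mathbb N}$ with the product topology and the componentwise order. There exists a convex function $F\colon\R^{\mathbb N}\to\G_+(\R^{\mathbb N})$ with closed graph such that, for every $n$, all bracketings of the $n$-th power of $F$ have different conjugates.
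\end{corollary}

\begin{proof}
Identify $\R^{\mathbb N}$ with $\prod_{h\geq1}\R^{2h+3}$ and let $F$ be the Cartesian product of the functions $F^{(h)}$ of Theorem~\ref{thm:lower}. Cartesian products commute with closures and with products of relations, so $F_T$ is the Cartesian product of the functions $F^{(h)}_T$. All of these have nonempty graphs. Hence, for dual variables supported on block $h$, the numbers \eqref{eq:conj} are the same for $F_T$ and $F_T^{(h)}$. It remains to take $h\geq n-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We prepare the proof with five lemmata. The first shows that a composition is determined by relative interior points.

\begin{lemma}\label{lem:open}
Let $P\colon\X\to2^\Y$ and $Q\colon\Y\to2^\Z$ be convex, let $O$ be admissible for $QP$, and put $E\coloneqq P(O)\cap\dom Q$. Define $P_0\subseteq P$ and $Q_0\subseteq Q$ by
\[
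\gr P_0\coloneqq\ri\big(\gr P\cap(O\times E)\big),\qquad\gr Q_0\coloneqq\ri\big(\gr Q\cap(E\times\Z)\big).
\]
Then, $\dom P_0=O$, $P_0(O)=\dom Q_0=\ri E$, and $Q_0\circ P_0=Q\circ P_0=Q\circ P$ on $O$.
\end{lemma}

\begin{proof}
Consider the convex set $\Omega\coloneqq\{(x,y,z)\mid x\in O,\ y\in P(x),\ z\in Q(y)\}$, and let $R$ be equal to $QP$ on $O$ and to $\emptyset$ elsewhere. By Lemma~\ref{lem:rock}(iii), the projections of $\ri\Omega$ onto $\X$, $\Y$, $\X\times\Y$, $\Y\times\Z$, $\X\times\Z$ are $O$, $\ri E$, $\gr P_0$, $\gr Q_0$, $\ri\gr R$, respectively. This gives the assertions on the domains and the range, as well as $\ri\gr R\subseteq\gr(Q_0P_0)$. By \eqref{eq:slice}, we obtain $Q\circ P\subseteq Q_0\circ P_0$ on $O$. The inclusions $Q_0\circ P_0\subseteq Q\circ P_0\subseteq Q\circ P$ are clear.
\end{proof}

\begin{lemma}\label{lem:interior}
Let $M\colon\X\to2^\Y$ and $Q\colon\Y\to2^\Z$ be convex, and suppose that $O\coloneqq\dom M$ is admissible for $Q\overline M$. If $E\coloneqq\overline M(O)\cap\dom Q$ has the same dimension as $\Y$, then $Q\circ\overline M=Q\circ M$ on $O$.
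\end{lemma}

\begin{proof}
Since $E\subseteq\cl M(O)$, the nonempty set $\inter E$ is contained in $\ri M(O)$, which is the projection of $\ri\gr M$ onto $\Y$. Hence, $\ri\gr\overline M=\ri\gr M$ meets $\ri(O\times E)=O\times\inter E$. By Lemma~\ref{lem:rock}(ii), we have $\ri(\gr\overline M\cap(O\times E))\subseteq\gr M$. Thus, Lemma~\ref{lem:open} with $P=\overline M$ gives $P_0\subseteq M\subseteq\overline M$ and $Q\circ P_0=Q\circ\overline M$ on $O$.
\end{proof}

Let $R\colon\X\to2^\Z$ be convex with closed values, and let $O$ be admissible for $R$. A \emph{factorization} of $R$ on $O$ through a linear space $\Y$ is a pair $(Q,P)$ of convex functions $P\colon\X\to2^\Y$, $Q\colon\Y\to2^\Z$ such that $R=Q\circ P$ on $O$. The \emph{rank} $\rk(R,O)$ is the smallest dimension of a space through which $R$ factorizes on $O$. In any factorization, we may replace $\Y$ by the affine hull of $P(O)\cap\dom Q$, regarded as a linear space. Therefore,
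\begin{equation}\label{eq:rank}
\rk(R,O)\leq\dim\big(P(O)\cap\dom Q\big)\qquad\text{and}\qquad\rk(R,O)\leq\dim O,
\end{equation}
where the second inequality is the special case $P(x)=\{x\}$, $Q=R$.

We call a factorization \emph{open} if $P$ and $Q$ have relatively open graphs, $\dom P=O$, and $P(O)=\dom Q$. By Lemma~\ref{lem:open}, the rank is attained by an open factorization. In such a factorization, the closure can be moved into the factors.

\begin{lemma}\label{lem:minimal}
Let $(Q,P)$ be an open factorization of $R$ on $O$ through $\Y$, where $\dim\Y=\rk(R,O)$. Then, $R=\overline Q\,\overline P$ on $O$.
\end{lemma}

\begin{proof}
The sets $\gr P\times\Z$ and $\X\times\gr Q$ are relatively open and have a common point. Lemma~\ref{lem:rock}(ii),(iii) yields $\overline Q\,\overline P\subseteq\overline{QP}$. Since $\dom(QP)=O$, it follows from \eqref{eq:slice} that
\begin{equation}\label{eq:sandwich}
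QP\subseteq\overline Q\,\overline P\subseteq R\quad\text{and}\quad R=\overline Q\circ\overline P\qquad\text{on }O.
\end{equation}
Let $x\in O$ and $z\in R(x)$. Choose $y^k\in P(x)$ and $z^k\in Q(y^k)$ with $z^k\to z$. If $(y^k)$ has a convergent subsequence, then $z\in\overline Q\,\overline P(x)$, as desired.

Otherwise, we may assume that $\|y^k\|\uparrow\infty$ and $y^k/\|y^k\|\to e\neq0$. By Lemma~\ref{lem:rock}(iv), the set $\gr\overline P$ is invariant under addition of $\R_+(0,e)$, and $\gr\overline Q$ is invariant under addition of $\R_+(e,0)$. Let $\pi\colon\Y\to\Y/\R e$ be the quotient map. Suppose that $y\in\overline P(x')$, $z'\in\overline Q(y')$, and $\pi(y)=\pi(y')$. The half-lines $y+\R_+e$ and $y'+\R_+e$ have a common point, so that $z'\in\overline Q\,\overline P(x')$. This shows that $(\overline Q\pi^{-1})(\pi\overline P)=\overline Q\,\overline P$. By \eqref{eq:sandwich}, $R$ factorizes on $O$ through $\Y/\R e$, contrary to the minimality of $\dim\Y$.
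\end{proof}

In the next two lemmata, $F,G,H$ are composable convex functions with closed values.

\begin{lemma}\label{lem:mono}
Let $O$ be admissible for $F\circ G$. Then, $O$ is admissible for $G$, the set $O'\coloneqq\ri(G(O)\cap\dom F)$ is admissible for $F$, and the following hold:
\begin{enumerate}[(i)]
\item If $F'\subseteq F$ is convex and $F'=F$ on $O'$, then $F'\circ G=F\circ G$ on $O$.
\item $\rk(F\circ G,O)\leq\min\{\rk(F,O'),\rk(G,O)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility is clear. By Lemma~\ref{lem:open}, there is a convex $G_0\subseteq G$ such that $G_0(O)=O'$ and $F\circ G=F\circ G_0$ on $O$.

(i) On $O$, we have $F\circ G=F\circ G_0=F'\circ G_0\subseteq F'\circ G\subseteq F\circ G$.

(ii) If $F=Q\circ P$ on $O'$, then $F\circ G=(Q\circ P)\circ G_0=Q\circ(PG_0)$ on $O$ by \eqref{eq:semi}. This gives the first bound. For the second, let $(Q,P)$ be an open factorization of $G$ on $O$ that attains the rank. By Lemma~\ref{lem:minimal}, we have $F\circ G=F\circ(\overline Q\,\overline P)=(F\overline Q)\circ\overline P$ on $O$.
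\end{proof}

The following lemma is the key step: a failure of associativity costs at least one unit of rank.

\begin{lemma}\label{lem:drop}
Let $O$ be admissible for $V\coloneqq F\circ(G\circ H)$ and put $O'\coloneqq\ri(H(O)\cap\dom G)$. If $V$ and $(F\circ G)\circ H$ differ at some point of $O$, then $\rk(V,O)\leq\rk(G,O')-1$.
\end{lemma}

\begin{proof}
Put $r\coloneqq\rk(G,O')$. By Lemma~\ref{lem:mono}(ii), we have $\rk(V,O)\leq\rk(G\circ H,O)\leq r$. We assume that all three numbers are equal and show that $V\subseteq(F\circ G)\circ H$ on $O$. By \eqref{eq:semi}, this suffices.

Let $(Q,P)$ be an open factorization of $G$ on $O'$ through a space $\Y$ of dimension $r$. By Lemma~\ref{lem:open}, there is $H_0\subseteq H$ with relatively open convex graph such that $\dom H_0=O$, $H_0(O)=O'$, and $G\circ H=G\circ H_0$ on $O$. Put $M\coloneqq PH_0$. Then, $\dom M=O$ and $M(O)=\dom Q$. The graph of $M$ is a projection of a nonempty intersection of two relatively open convex sets, so it is relatively open. By \eqref{eq:semi}, we have $G\circ H=Q\circ M$ on $O$. Thus, $(Q,M)$ is an open factorization of $G\circ H$ on $O$ that attains the rank. Applying Lemma~\ref{lem:minimal} twice, we get
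\[
G=\overline Q\,\overline P\quad\text{on }O',\qquad G\circ H=\overline Q\,\overline M\quad\text{on }O.
\]
The second equality gives $V=(F\overline Q)\circ\overline M$ on $O$. Since $\rk(V,O)=r$, the set $\overline M(O)\cap\dom(F\overline Q)$ has dimension $r$ by \eqref{eq:rank}. Hence, Lemma~\ref{lem:interior} allows us to replace $\overline M$ by $M$. Using the first equality, we conclude that
\[
V(x)=\cl F\overline QPH_0(x)\subseteq\cl FGH(x)=\big((F\circ G)\circ H\big)(x),\qquad x\in O.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We replace $T$ by a minimal element of $\{S\leq T\mid F_S=F_T\text{ on }O\}$ and show that $T$ then satisfies \eqref{eq:narrow}. To each subexpression $U$ of $T$, we assign a set $O_U$ as follows. Put $O_T\coloneqq O$. If $U=A\circ B$, put
\[
O_B\coloneqq O_U,\qquad O_A\coloneqq\ri\big(F_B(O_U)\cap\dom F_A\big).
\]
By Lemma~\ref{lem:mono}, $O_U$ is admissible for $F_U$, and $r(U)\coloneqq\rk(F_U,O_U)$ does not decrease when we pass from a composite to either of its operands.

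We claim that, for every subexpression of the form $U=A\circ(B\circ C)$,
\begin{equation}\label{eq:strict}
F_U\text{ and }(F_A\circ F_B)\circ F_C\text{ differ at some point of }O_U.
\end{equation}
Otherwise, replace $U$ by $(A\circ B)\circ C$. Every subexpression $W$ containing $U$ then becomes some $W'<W$, and $F_{W'}=F_W$ on $O_W$ by induction along the path from $U$ back to $T$. Indeed, the induction step is trivial when the inner operand changes, and it follows from Proposition~\ref{prop:semi} and Lemma~\ref{lem:mono}(i) when the outer operand changes. For $W=T$, this contradicts minimality.

By \eqref{eq:strict} and Lemma~\ref{lem:drop}, the number $r$ increases by at least one along each turn. Different turns on a path have no step in common, and $r(T)\geq0$. Hence, $\tau(U)\leq r(U)$ for every $U$. Now fix $j$, and let $U$ be the subexpression with main sign $j$ and $A$ its outer operand. Then, $O_A\subseteq\X_j$. Lemma~\ref{lem:turn} and \eqref{eq:rank} give
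\[
|J_j|=\tau(A)\leq r(A)\leq\dim O_A\leq d_j.
\]
It remains to show that $\dim O_A<d_j$ if $j$ is active, that is, if $U=A\circ(B\circ C)$. Let $M$ be equal to $F_BF_C$ on $O_U$ and to $\emptyset$ elsewhere. By \eqref{eq:slice}, we have $\overline M=F_B\circ F_C$ on $O_U$, so that $O_A=\ri(\overline M(O_U)\cap\dom F_A)$. If $\dim O_A=d_j$, then Lemma~\ref{lem:interior} and \eqref{eq:semi} yield $F_U=F_A\circ M=(F_A\circ F_B)\circ F_C$ on $O_U$, contrary to \eqref{eq:strict}.

(ii) Write $p=p_T$, put $J_0=J_n=\emptyset$, and declare $0$ and $n$ not to be active. Since $w_j(T)\leq d_j$, we can label distinct coordinates of $\R^{d_j}$ as $u_b$, $b\in J_j$, and one further coordinate as $s$ if $j$ is active. For $0\leq a<c\leq n$, we define $E_{a,c}\colon\R^{d_a}\to\G_+(\R^{d_c})$ as follows. Let $E_{a,c}(y)\coloneqq\emptyset$ if $a$ is active and $s>0$. Otherwise, let $E_{a,c}(y)$ be the set of all $y'$ such that
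\[
\begin{array}{ll}
u'_b\geq u_b&\text{for every $b\in J_c$ with $b<a$},\\
s'\geq\exp(u_{p(c)})&\text{if $c$ is active and $p(c)<a$},\\
s'\geq0&\text{if $c$ is active and $p(c)\geq a$},\\
y'\geq0&\text{if $c=n$}.
\end{array}
\]
The indices $b$ and $p(c)$ in the first two lines belong to $J_a$, so the definition makes sense. The function $E_{a,c}$ is convex and has a closed domain, on which each scalarization is either continuous or identically $-\infty$. Hence, it is scalarly lower semicontinuous. We claim that, for $a<j<c$,
\begin{equation}\label{eq:E}
E_{j,c}\circ E_{a,j}=E_{a,c}\ \text{ if }a\leq p(j),\qquad E_{j,c}\circ E_{a,j}\equiv\emptyset\ \text{ if }a>p(j).
\end{equation}
If $a>p(j)$, then $j$ is active and every $y'\in E_{a,j}(y)$ has $s'>0$, so that $E_{j,c}(y')=\emptyset$. Let $a\leq p(j)$ and $y\in\dom E_{a,j}=\dom E_{a,c}$. The set $E_{a,j}(y)\cap\dom E_{j,c}$ is described by $u'_b\geq u_b$ for $b\in J_j$ with $b<a$, together with $s'=0$ if $j$ is active. The coordinates $u'_b$ with $b\geq a$ are free. Hence, $E_{j,c}E_{a,j}(y)$ is described by the same conditions as $E_{a,c}(y)$, except that the inequality in the third line is strict when $a\leq p(c)<j$. Taking the closure proves \eqref{eq:E}.

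Let $F_j\coloneqq E_{j-1,j}$ and $S\in\T_n$. By \eqref{eq:E} and induction over the subexpressions of $S$, we have $F_S=E_{0,n}\equiv\R^{d_n}_+$ if $p_S(j)\leq p(j)$ for all $j$, and $F_S\equiv\emptyset$ otherwise. The assertion follows from \eqref{eq:p}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof2}

We may assume that $d=2h+3$, since further coordinates can be ignored in the argument and left free in the value. We order $\R^d$ by the cone $-\R^d_+$, so that the values are lower sets. The function $y\mapsto-F(-y)$ then has the required properties for the usual order.

We write $y=(\rho,s,c,u,v)\in\R\times\R\times\R\times\R^h\times\R^h$. The index $l$ always ranges over $\{1,\dots,h\}$, and we put $v_0\coloneqq0$ and $\theta\coloneqq h+1$. Let
\[
\Delta\coloneqq\{y\mid\rho\geq0,\ s\geq0,\ u\in\R^h_+,\ v\in[0,1]^h\},\qquad m_l(y)\coloneqq u_l+\sqrt{\rho v_l}\quad(y\in\Delta).
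\]
For $y\notin\Delta$, put $F(y)\coloneqq\emptyset$. For $y\in\Delta$, let $F(y)$ be the set of all $y'$ for which there exists $t\in[0,1]$ such that
\begin{equation}\label{eq:F}
s'\leq-t,\qquad c'\leq\theta c+\sum_{l}v_l,\qquad u'_l\leq m_l(y),\qquad v'_l\leq v_{l-1}+\sqrt{t\,m_l(y)}\qquad\text{for all }l.
\end{equation}
The coordinate $\rho'$ is free. The vector $v$ will encode the depth $\ell_j$ of the current factor, and $c$ will collect these depths as digits in base $\theta$. The next factor accepts $y'$ only if $t=0$, so the last square root in \eqref{eq:F} can have an effect on it only through a closure.

The geometric mean is concave and nondecreasing on $\R^2_+$. Hence, the right-hand sides in \eqref{eq:F} are concave in $(y,t)$, and $F$ is convex. They are also continuous and $[0,1]$ is compact, so $F$ has a closed graph. On the closed set $\Delta$, each scalarization of $F$ is either identically $-\infty$ or the minimum over $t\in[0,1]$ of a continuous function of $(y,t)$. Thus, $F$ is scalarly lower semicontinuous.

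Let $|T|$ denote the number of factors in $T$. For integers $k\geq1$, we define
\[
g_k(T)\coloneqq\max\{h+1-k,0\}\quad\text{if }|T|=1,\qquad g_k(A\circ B)\coloneqq\theta^{|A|}g_k(B)+g_{k+1}(A).
\]

\begin{lemma}\label{lem:depth}
Let $T$ be a bracketing of a power of $F$, let $k\geq1$, and let $y\in\Delta$ satisfy $v_l=0$ for all $l<k$.
\begin{enumerate}[(i)]
\item Every $y'\in F_T(y)$ satisfies $s'\leq0$, $c'\leq\theta^{|T|}c+g_k(T)$, and
\[
u'_l\leq m_l(y),\qquad v'_l\leq\sqrt{|s'|\,m_l(y)}\qquad\text{for all }l\leq k.
\]
\item Suppose also that $v_l=1$ for all $l\geq k$. Then, for every $t\in[0,1]$ and $\rho'\in\R$, the set $F_T(y)$ contains the point $y'=(\rho',s',c',u',v')$ given by
\[
s'=-t,\qquad c'=\theta^{|T|}c+g_k(T),\qquad u'_l=m_l(y),\qquad v'_l=\begin{cases}\min\{1,\sqrt{t\,m_l(y)}\}&\text{if }l\leq k,\\1&\text{if }l>k.\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
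We use induction on $|T|$, simultaneously for all $k$. For $|T|=1$, both assertions follow directly from \eqref{eq:F}. Let $T=A\circ B$.

(i) Let $\hat y\in F_B(y)$ and $y'\in F_A(\hat y)$. Then, $\hat y\in\dom F_A\subseteq\Delta$. Together with (i) for $B$, this forces $\hat s=0$, and hence $\hat v_l=0$ and $m_l(\hat y)=\hat u_l\leq m_l(y)$ for all $l\leq k$. Moreover, $\hat c\leq\theta^{|B|}c+g_k(B)$. We may therefore apply (i) to $A$, $k+1$, and $\hat y$, which gives the asserted inequalities for $y'$. These inequalities define a closed set, so they hold on $F_T(y)=\cl F_AF_B(y)$.

(ii) Since $F_T(y)$ is closed and the point $y'$ depends continuously on $t$, we may assume that $t>0$. Let $\hat y\in F_B(y)$ be the point given by (ii) for $B$, with the parameter $0$ in place of $t$ and with $\hat\rho=t^{-2}$. Then, $\hat y\in\Delta$. For $l\leq k$, we have $\hat v_l=0$ and $m_l(\hat y)=m_l(y)$. For $l>k$, we have $\hat v_l=1$ and $m_l(\hat y)=m_l(y)+1/t$. Now apply (ii) to $A$, $k+1$, and $\hat y$, with the given $t$ and $\rho'$. If $k+1\leq h$, then the resulting point of $F_A(\hat y)$ has $v'_{k+1}=1$, because $t\,m_{k+1}(\hat y)\geq1$. Hence, it has the required coordinates, except that $u'_l=m_l(\hat y)\geq m_l(y)$. Since $F_T(y)$ is a lower set, the assertion follows.
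\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T\in\T_n$ and take $k=1$ in Lemma~\ref{lem:depth}. Part (i) applies to every $y\in\dom F_T$, and part (ii) applies to every $y\in\Delta$ with $v=(1,\dots,1)$. Hence, $F_T$ is proper and
\[
\sup_{(y,y')\in\gr F_T}(c'-\theta^nc)=g_1(T)=\sum_{j=1}^n\theta^{\,n-j}\max\{h-\ell_j(T),0\},
\]
where the last equality follows from the recursion defining $g_k$. The left-hand side is the number \eqref{eq:conj} for the functionals $\langle x^\ast,y\rangle=-\theta^nc$ and $\langle z^\ast,y'\rangle=-c'$. These do not depend on $T$, and $z^\ast$ is nonnegative on the ordering cone. The right-hand side is an expansion in base $\theta=h+1$. Thus, the conjugate of $F_T$ determines $\min\{\ell_j(T),h\}$ for every $j$. Among the bracketings with $\max_j\ell_j(T)\leq h$, it determines all the numbers $\ell_j(T)$, and hence $T$ by Section~\ref{sec:brack}.
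\end{proof}

\section{Conclusion}\label{sec:conc}

The failure of associativity for set-valued convex compositions is controlled by dimension: a bracketing can be indispensable exactly when its widths fit into the intermediate spaces. In dimension $d$, this leaves $K(n,2d)$ bracketings. For the number of conjugates that a single family of functions can produce, we have found the order of the deficit in the growth rate but not its constant. Corollary~\ref{cor:growth} places the deficit between $(\pi^2+o(1))d^{-2}$ and $(16\pi^2+o(1))d^{-2}$, and we leave the exact asymptotics open. It would also be of interest to know whether the bound $w_j\leq\dim\X_j$ persists when $\X_j$ is finite-dimensional and the other spaces are merely locally convex.

\end{document}
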